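# The Cost of Preconditioned Generalized Bisection for Regular Interval Jacobians

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized bisection encloses all roots of $n$ equations in $n$ unknowns by splitting boxes and applying preconditioned interval Gauss-Seidel steps. Kearfott proposed choosing the preconditioner rows by linear programming. We study how much any choice of rows can achieve over a whole computation.

Suppose the interval Jacobian matrix remains regular when its radii are multiplied by $\gamma\ge2$, and has at most $q$ entries of nonzero width in each row. With rows obtained from linear programs, and with merging of nearby boxes allowed, we show that

$$(2n)^{O(1+n\sqrt q/\gamma)}$$

boxes suffice, apart from a factor logarithmic in the tolerance, in $\gamma$, and in a condition number. Conversely, there are systems with $q=1$ for which every choice of preconditioners, splits and merges needs at least $2^{cn/\gamma-2}$ boxes, where $c>0$ is absolute. For bounded $q$, this determines the worst-case exponent up to a factor $O(\log n)$. We also give systems on which inverse preconditioners need exponentially many boxes, while linear programming rows with merging need polynomially many.

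A similar exponent governs the verification of regularity. For $2\le\gamma\le n$ and any $q$, a rational interval matrix with this margin can be proved regular deterministically in time $2^{O((n/\gamma)\log^2n)}$ times a polynomial in the input length. For $\gamma=\lceil n^a\rceil$, $0<a<1$, the Exponential Time Hypothesis allows only logarithmic factors to be removed from that exponent.

AMS Subject Classification: Primary: 65H10; Secondary: 65G40, 65Y20

Key Words: nonlinear systems, interval arithmetic, Gauss-Seidel method, preconditioners, generalized bisection, regular interval matrices, stable polynomials

## 1. *Introduction and Motivation.*

Let $F$ be a continuously differentiable map from a box $\mathbf B\subset\mathbb R^n$ to $\mathbb R^n$. The task is to cover all solutions of

$$F(x)=0,\qquad x\in\mathbf B, \tag{1.1}$$

by boxes of width at most $\varepsilon$. If an interval matrix $\mathbf A=[A-\Delta,A+\Delta]$ contains $F'(x)$ for all $x\in\mathbf B$, and $m\in\mathbf B$, then every root satisfies

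$$0\in F(m)+\mathbf A(x-m). \tag{1.2}$$

A Gauss-Seidel step multiplies (1.2) by a row vector and solves for one coordinate. When such steps make no progress, the box is split.

The traditional rows are those of $A^{-1}$. Kearfott [11] chose them instead by linear programming, and observed large savings in function evaluations. His theorems concern a single step. The underlying question is how much splitting remains necessary when the rows are chosen as well as possible.

One regime is understood. The matrix $\mathbf A$ is *regular* if all its members are nonsingular, and *strongly regular* if $|A^{-1}|\Delta$ has spectral radius less than one. In the strongly regular case the inverse preconditioner gives convergence without splitting. Otherwise no preconditioner turns $\mathbf A$ into an H-matrix (see [14, Chapters 4 and 5]).

We say that $\mathbf A$ has *margin* $\gamma$ if $[A-\gamma\Delta,A+\gamma\Delta]$ is regular. Rump [17], answering a question from [2], proved that margin $(3+2\sqrt2)n$ implies strong regularity. He also showed that the order $n$ cannot be lowered. Thus there is a wide range of margins in which $F$ is injective but the convergence theory does not apply. Cost bounds for subdivision, such as those in [10] and [20], are expressed in other quantities and do not describe this range.

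We prove the following, where $q$ bounds the number of nonzero entries in each row of $\Delta$.

1. If $\mathbf A$ has margin $\gamma\ge2$, then linear programming rows, splits and merges solve (1.1) with $(2n)^{O(1+n\sqrt q/\gamma)}$ boxes, times a logarithmic factor (Theorem 4.5).
2. For $q=1$, some systems with margin $\gamma$ need $2^{cn/\gamma-2}$ boxes, whatever rows are used. This holds even if the exact interval Jacobian is recomputed on every box (Theorem 5.3).
3. On certain systems, inverse preconditioners need $2^{n/8}$ boxes, while the method in item 1 needs polynomially many (Theorem 5.4).
4. For $2\le\gamma\le n$ and any $q$, a rational matrix with margin $\gamma$ can be proved regular in time $2^{O((n/\gamma)\log^2n)}$ times a polynomial. For $\gamma=\lceil n^a\rceil$ with $0<a<1$, time $2^{o(n/(\gamma\log n))}$ is impossible under the Exponential Time Hypothesis (Theorems 6.1 and 6.2).

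Both upper bounds come from a determinant inequality, Theorem 3.2. Its proof uses Gurvits's capacity method [5], with an inductive step that loses a factor close to one. Related refinements of that method appear in [1]. Section 4 adapts the perceptron argument [15] and the Gaussian proof of the dual Sudakov inequality [12].

Section 5 combines Kashin's theorem [9] with bottleneck counting in the style of Haken [6]. Exponential lower bounds for branching in integer programming are discussed in [3]. The chains in Sections 5 and 6 are modeled on Rump's bidiagonal example for the factor $n$.

The reduction in Theorem 6.2 builds on Poljak and Rohn [16]; see [7] for a survey. Toker [18] proved hardness of approximation within sublinear powers of the dimension for the real structured singular value. The NP-hardness part of Theorem 6.2 is an interval counterpart of his result. We prove it here because we need the size of the reduction.

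Section 2 fixes notation, and Section 3 proves the determinant inequality. Section 4 gives the algorithm, and Section 5 the examples. Section 6 treats verification of regularity, and Section 7 lists what remains open.

## 2. *Notation and Underlying Results.*

Boldface denotes intervals, boxes and interval matrices. Absolute values and inequalities act entrywise, while $\preceq$ is the semidefinite order. We write $a_t,\Delta_t$ for the $t$-th rows of $A,\Delta$, regarded as column vectors, and $a^j,\Delta^j$ for their $j$-th columns. Constants in $O(\cdot)$ are absolute.

A *computation* maintains a list of sub-boxes of $\mathbf B$, initially $\mathbf B$ alone. It may use three operations.

*Split.* Cut a listed box in two by a hyperplane $x_j=\text{constant}$.

*Step.* For a listed box $\mathbf X$, choose $m\in\mathbf X$, an interval matrix containing $F'$ on $\mathbf X$, a row $y$, and an index $i$. Let $(\mathbf g_1,\dots,\mathbf g_n)$ be the product of $y$ with that matrix. Retain the values $\xi\in\mathbf x_i$ for which

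$$0\in yF(m)+\mathbf g_i(\xi-m_i)+\sum_{j\ne i}\mathbf g_j(\mathbf x_j-m_j). \tag{2.1}$$

*Merge.* Replace two listed boxes by the smallest box containing both.

Formula (2.1) is the Gauss-Seidel step in extended interval arithmetic, and it leaves zero, one or two boxes. It covers both the C-preconditioners and the S-preconditioners of [11]. None of the operations loses a root. The *cost* is the number of boxes that ever appear in the list.

Let $\pi$ be the coordinatewise projection onto $\mathbf B$. For the analysis, we extend $F$ to $\mathbb R^n$ by $F(x)=F(\pi x)+A(x-\pi x)$. The mean value theorem gives

$$|F(x)-F(x')-A(x-x')|\le\Delta|x-x'|\qquad(x,x'\in\mathbb R^n). \tag{2.2}$$

Any map satisfying (2.2) has $F(x)-F(x')=A'(x-x')$ for some $A'\in\mathbf A$. It is therefore injective if $\mathbf A$ is regular. Its derivative exists and lies in $\mathbf A$ almost everywhere.

For $T\subset\{1,\dots,n\}$, let $E_T$ be the matrix $E$ with the rows outside $T$ set to zero. Let $c_T(E)$ be the principal minor of $EA^{-1}$ indexed by $T$, with $c_\emptyset=1$. Then $c_T(E)\det A$ is the determinant of $A$ with its rows in $T$ replaced by those of $E$. Put

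$$\psi(E)=\frac{\det(A+E)}{\det A}=\sum_Tc_T(E).$$

This function is affine in each row of $E$. Hence, if $T$ contains each index independently with probability $1/\gamma$, then

$$\psi(E)=\mathbb E\,\psi(\gamma E_T). \tag{2.3}$$

**Lemma 2.1.** *If $\mathbf A$ has margin $\gamma\ge2$ and $|E|\le\Delta$, then $|c_T(E)|\le\gamma^{-|T|}$ for all $T$, and $\psi(E)\ge e^{-2n/\gamma}$.*

*Proof of Lemma 2.1.* By continuity, $\psi$ is positive on $[-\gamma\Delta,\gamma\Delta]$. For a uniformly random sign vector $\sigma$, the positive quantity $\psi(\gamma\operatorname{diag}(\sigma)E)$ has mean $1$. Its product with $\prod_{t\in T}\sigma_t$ has mean $\gamma^{|T|}c_T(E)$, which proves the first claim. Keeping only $T=\emptyset$ in (2.3) gives $\psi(E)\ge(1-1/\gamma)^n\ge e^{-2n/\gamma}$. ∎

For a matrix with margin $\gamma$, define

$$\beta=\max_{|E|\le\gamma\Delta}\|(A+E)^{-1}\|_\infty,\qquad \kappa=(\|A\|_\infty+\|\Delta\|_\infty)\beta,\qquad \delta=\frac1{2\gamma n\beta}. \tag{2.4}$$

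**Lemma 2.2.** *Adding $\delta$ to every entry of $\Delta$ preserves margin $\gamma$.*

*Proof of Lemma 2.2.* The additional perturbation has maximum row sum at most $\gamma n\delta=1/(2\beta)$. ∎

## 3. *The Scaling Theorem.*

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. Two operations take a stable polynomial to a stable polynomial or to zero: fixing a variable at a real value, and differentiating in a direction with nonnegative coordinates (see [19, Section 2]).

**Lemma 3.1.** *Let $g(u,z)$ be stable or zero, with nonnegative coefficients and degree at most one in $u$. For $K,\eta>0$,*

$$\inf_{w>0}\frac{g(w,K^2w)}{w}\le e^\eta\Big(\partial_ug(0,0)+\frac{K^2}{\eta}\,\partial_zg(0,0)\Big).$$

*Proof of Lemma 3.1.* If $g(0,0)=0$, let $w\to0$ and use $e^\eta\ge\max(1,\eta)$. Otherwise normalize so that $g(0,0)=1$, and write $g=g_0(z)+ug_1(z)$. Set $b=g_1(0)$ and $c=g_0'(0)$. The roots of $g_0$ are real and negative, so $g_0(z)\le e^{cz}$ for $z\ge0$.

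Let $h=g_1/g_0$. If $\operatorname{Im}z>0$, then $1+uh(z)$ has no zero with $\operatorname{Im}u>0$, so $\operatorname{Im}h(z)\le0$. Approaching the real axis gives $h'(z)\le0$ for $z\ge0$. Therefore

$$g(u,z)\le(1+bu)e^{cz}\qquad(u,z\ge0).$$

Take $w=\eta/(K^2c)$ if $c>0$, and let $w\to\infty$ if $c=0$. ∎

**Theorem 3.2.** *Let $\mathbf A$ have margin $\gamma\ge2$. For each $t$, let $r_t$ be a random vector taking finitely many values, with $|r_t|\le\Delta_t$, and let $C_t=\mathbb E\,r_tr_t^{\mathsf T}$. Then for every $K>0$,*

$$\inf_{w_1,\dots,w_n>0}\frac{\det\big(\sum_tw_t(a_ta_t^{\mathsf T}+K^2C_t)\big)}{w_1\cdots w_n\,(\det A)^2}\le e^{2nK/\gamma}. \tag{3.1}$$

*Proof of Theorem 3.2.* Let

$$p_n(u,z)=\det\sum_t\big(u_ta_ta_t^{\mathsf T}+z_tC_t\big).$$

When all variables have positive imaginary part, the matrix has positive definite imaginary part. Thus $p_n$ is stable. By the Cauchy-Binet formula, it has nonnegative coefficients and degree at most one in each $u_t$.

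Set $\eta=K/\gamma$ and $\alpha=K^2/\eta$, and define

$$p_{t-1}=(\partial_{u_t}+\alpha\,\partial_{z_t})p_t\big|_{u_t=z_t=0}.$$

Each $p_t$ is stable or zero, and retains the other two properties. Let

$$\nu_t=\inf_{w>0}\frac{p_t(w,K^2w)}{w_1\cdots w_t}.$$

Fixing $w_1,\dots,w_{t-1}$ and applying Lemma 3.1 to the last pair of variables gives $\nu_t\le e^\eta\nu_{t-1}$. Hence $\nu_n\le e^{n\eta}p_0$.

The number $p_0$ is the coefficient of $w_1\cdots w_n$ in $p_n(w,\alpha w)$. Let $E$ have independent rows distributed as the $r_t$. The Cauchy-Binet formula and Lemma 2.1 give

$$\frac{p_0}{(\det A)^2}=\sum_T\alpha^{|T|}\,\mathbb E\,c_T(E)^2\le(1+\alpha/\gamma^2)^n=(1+\eta)^n\le e^{n\eta}.$$

This proves (3.1). ∎

The algorithm uses this theorem through the following notion. A *gauge of size $D$* for $\mathbf A$ is a pair of positive diagonal matrices $W,V$ with three properties. Writing $P=A^{\mathsf T}WA$ and $\|v\|_W^2=v^{\mathsf T}Wv$, we require

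(a) $\|\Delta v\|_W^2\le v^{\mathsf T}Vv$ for all $v\ge0$;

(b) $\det(P+V)\le e^D\det P$;

(c) $|\det A'|\ge e^{-D}|\det A|>0$ for all $A'\in\mathbf A$.

Given a gauge, we set

$$Q=(P+V)^{-1},\qquad s_j=\sqrt{Q_{jj}},\qquad \|x\|^2=x^{\mathsf T}Q^{-1}x,\qquad \chi=\frac{\max_js_j}{\min_js_j}.$$

The vector $s$ will be the shape of our boxes.

**Lemma 3.3.** *For a gauge of size $D$, we have $|x|\le\|x\|s$ for all $x$, and $\|\Delta s\|_W^2\le s^{\mathsf T}Vs\le D$.*

*Proof of Lemma 3.3.* The first claim is the Cauchy-Schwarz inequality. If $\mu_i$ are the eigenvalues of $P^{-1}V$, then

$$s^{\mathsf T}Vs=\operatorname{tr}(VQ)=\sum_i\frac{\mu_i}{1+\mu_i}\le\sum_i\log(1+\mu_i)\le D.$$

The remaining inequality is (a). ∎

**Corollary 3.4.** *Let $\mathbf A$ have margin $\gamma\ge2$, and let each row of $\Delta$ have at most $q\ge1$ nonzero entries. Then $\mathbf A$ has a gauge with $D=1+2n\sqrt q/\gamma$ and $\chi\le1+2\gamma n\kappa$.*

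*Proof of Corollary 3.4.* Use Lemma 2.2, and apply Theorem 3.2 with $K=\sqrt q$ and with $r_t$ having independent, symmetric entries $\pm(\Delta_{tj}+\delta)$. Choose weights with $\sum_tw_t=1$ for which the quotient in (3.1) is at most $e^D$. Put

$$W=\operatorname{diag}(w),\qquad V_{jj}=q\sum_tw_t(\Delta_{tj}+\delta)^2.$$

Then (b) holds by construction, (a) by the Cauchy-Schwarz inequality, and (c) by Lemma 2.1. Finally,

$$q\delta^2I\preceq P+V\preceq q(\|A\|_\infty+\|\Delta\|_\infty+\delta)^2I,$$

which gives the bound on $\chi$. ∎

*Remark:* The weights do not depend on function values. They can be found once, by minimizing the logarithm of the quotient in (3.1), which is convex in the variables $\log w_t$.

## 4. *The Bisection Algorithm.*

Fix a gauge of size $D$. One stage of the algorithm starts from boxes whose vectors of radii are at most $\lambda s$, and halves this bound.

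**Algorithm 4.1.** (One stage.) Perform steps 1 to 3 for each listed box $\mathbf X$, and then perform step 4 once.

1. Let $m$ be the midpoint of $\mathbf X$, and set
$$R=\{x\in\mathbf X:\ |F(m)+A(x-m)|\le2\lambda\Delta s\}.$$
If $R$ is nonempty, fix a point $c\in R$. Process $\mathbf Z=\mathbf X$ by steps 2 and 3.

2. If $\mathbf Z\cap R$ is empty, discard $\mathbf Z$ by a Gauss-Seidel step, using Lemma 4.2.

3. Otherwise let $z$ minimize $\|x-c\|$ over $\mathbf Z\cap R$. With at most $2n$ splits, divide $\mathbf Z$ into the *central box* $\mathbf Z\cap\{|x-z|\le\lambda s/4\}$ and at most $2n$ *outer boxes*. On each outer box, $|x_j-z_j|\ge\lambda s_j/4$ for some $j$. Keep the central box, with $z$ as its *witness*. Process each outer box by steps 2 and 3.

4. Choose a maximal set $\mathcal P$ of witnesses such that no two satisfy $|p-p'|\le\lambda s/4$. Assign each central box to some $p\in\mathcal P$ within $\lambda s/4$ of its witness. Merge the boxes assigned to the same $p$.

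Each resulting box lies in $\{|x-p|\le\lambda s/2\}$ for some $p\in\mathcal P$. By (2.2), every witness satisfies

$$|F(z)|\le3\lambda\Delta s. \tag{4.1}$$

**Lemma 4.2.** *In step 2, a linear program supplies a row $y$ for which (2.1) discards $\mathbf Z$. Steps 1 to 3 create $(2n)^{O(1+D)}$ boxes from each $\mathbf X$.*

*Proof of Lemma 4.2.* Let $m'$ be the midpoint of $\mathbf Z$, and consider the polytope

$$\{F(m')+A(x-m')+v:\ x\in\mathbf Z,\ |v|\le\lambda\Delta s\}.$$

If it contained $0$, then (2.2) and $|m'-m|\le\lambda s$ would put the corresponding $x$ in $R$. So in step 2 it misses $0$, and linear programming duality gives a row $y$ that is positive on it. The polytope contains $F(m')+A'(x-m')$ for all $A'\in\mathbf A$ and $x\in\mathbf Z$. Thus (2.1), with center $m'$ and matrix $\mathbf A$, retains nothing.

Any $x\in R$ satisfies $|x-c|\le2\lambda s$ and $|A(x-c)|\le4\lambda\Delta s$. Lemma 3.3 therefore gives $\|x-c\|^2\le20\lambda^2D$. If $x\in R$ lies in an outer box of $\mathbf Z$, then the projection inequality for the convex set $\mathbf Z\cap R$ and Lemma 3.3 give

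$$\|x-c\|^2\ge\|z-c\|^2+\|x-z\|^2\ge\|z-c\|^2+\lambda^2/16.$$

The recursion thus has depth at most $320D+1$, and each box has at most $2n$ outer boxes. ∎

Applied alone over many stages, Lemma 4.2 would let the count multiply at each stage. The next lemma prevents this.

**Lemma 4.3.** *In step 4, $|\mathcal P|\le(2n)^{O(1+D)}$, however long the incoming list is.*

*Proof of Lemma 4.3.* Let $U=\{d:|d|\le\lambda s/8\}$. The sets $p+U$, $p\in\mathcal P$, are disjoint. Put $\sigma^2=\lambda^2/(128\log4n)$. By a union bound, the Gaussian distribution $N(0,\sigma^2Q)$ gives $U$ probability at least $1/2$.

Let $\varphi$ be the density of $N(0,\sigma^2W^{-1})$. For $p\in\mathcal P$, define

$$v(d)=F(p+d)-Ad,\qquad I_\pm(p)=|\det A|\int_U\varphi\big(Ad\pm v(d)\big)\,\mathrm dd.$$

Both maps $d\mapsto Ad\pm v(d)$ satisfy (2.2). They are therefore injective, and their Jacobian determinants obey (c) almost everywhere. The sets $F(p+U)$ are disjoint, so the change of variables formula for Lipschitz maps gives

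$$\sum_{p\in\mathcal P}I_+(p)\le e^D,\qquad I_-(p)\le e^D. \tag{4.2}$$

On $U$, (2.2) and (4.1) give $|v|\le4\lambda\Delta s$, so $\|v\|_W^2\le16\lambda^2D$. Hence

$$\sqrt{\varphi(Ad+v)\,\varphi(Ad-v)}=\varphi(Ad)\,e^{-\|v\|_W^2/(2\sigma^2)}\ge(4n)^{-1024D}\varphi(Ad).$$

By (b) and $P\preceq Q^{-1}$, the function $|\det A|\,\varphi(Ad)$ is at least $e^{-D/2}$ times the density of $N(0,\sigma^2Q)$. The Cauchy-Schwarz inequality now yields

$$I_+(p)\,I_-(p)\ge\tfrac14e^{-D}(4n)^{-2048D}.$$

With (4.2), this gives $|\mathcal P|\le4e^{3D}(4n)^{2048D}$. ∎

**Lemma 4.4.** *Let $\mathbf A$ have margin $\gamma\ge2$ and a gauge of size $D$. Let $b$ be the largest width of $\mathbf B$, and let $0<\varepsilon\le b$. There is a computation of cost $(2n)^{O(1+D)}\log(2\kappa\chi b/\varepsilon)$ that ends with an empty list or with one box of width at most $\varepsilon$.*

*Proof of Lemma 4.4.* Start with $\lambda=b/\min_js_j$, and repeat Algorithm 4.1, halving $\lambda$ each time. By Lemmas 4.2 and 4.3, each stage costs $(2n)^{O(1+D)}$.

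By (4.1) and (2.4), two witnesses from one stage differ by at most $6\kappa\lambda\max_js_j$ in each coordinate. After that stage, the whole list therefore fits in a box of width $7\kappa\lambda\max_js_j$. Once this is at most $\varepsilon$, merge the list. ∎

Corollary 3.4 and Lemma 4.4 together prove the main upper bound.

**Theorem 4.5.** *Suppose $F'(x)\in\mathbf A$ on $\mathbf B$, where $\mathbf A$ has margin $\gamma\ge2$ and each row of $\Delta$ has at most $q\ge1$ nonzero entries. For $0<\varepsilon\le b$, a computation using splits, merges and linear programming rows either proves that (1.1) has no solution, or encloses all solutions in one box of width at most $\varepsilon$. Its cost is at most*

$$(2n)^{O(1+n\sqrt q/\gamma)}\,\log(\gamma\kappa b/\varepsilon).$$

*Remark 1:* The interval Jacobian is evaluated only once. Each processed box needs at most one value of $F$ and a bounded number of linear or convex quadratic programs.

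*Remark 2:* The rows in Lemma 4.2 are chosen to discard a box. They need not coincide with the particular C- and S-preconditioners of [11].

## 5. *Some Examples That Force Bisection.*

Our examples have the form

$$F(x)=Ax+\frac1{2\pi}\Delta\sin(2\pi x),\qquad\mathbf B=[-1,1]^n, \tag{5.1}$$

where the sine acts on each coordinate. The exact interval Jacobian on $\mathbf B$ is $\mathbf A=[A-\Delta,A+\Delta]$. Call coordinate $j$ of a box *full* if its interval is $[-1,1]$.

**Lemma 5.1.** *Let $p\in\mathbf X$ have entries in $\{-1,0,1\}$. Consider a step on $\mathbf X$ with row $y$ and index $i$, and let $J$ be a set of full coordinates with $i\notin J$. Suppose some vector $\mu$ satisfies $\mu_j=p_j$ for $j\notin J$, $|\mu_j|\le1/2$ for $j\in J$, and*

$$|yA\mu|\le\tfrac13\sum_{j\in J}|y|\Delta^j. \tag{5.2}$$

*Then the step retains $p$, for every center and every valid Jacobian enclosure.*

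*Proof of Lemma 5.1.* Write $F(x)=\sum_jF_j(x_j)$, where $F_j(\xi)=a^j\xi+\Delta^j\sin(2\pi\xi)/(2\pi)$. For $\xi=p_i$, the right side of (2.1) is the sum of the intervals

$$\mathbf I_j=yF_j(m_j)+\mathbf g_j(\mathbf x_j-m_j),$$

with $\mathbf x_i$ replaced by $p_i$. For $j\notin J$, the mean value theorem shows that $\mathbf I_j$ contains $yF_j(p_j)=ya^j\mu_j$.

Let $j\in J$ and $d=|y|\Delta^j$. Since coordinate $j$ is full, $\mathbf g_j\supset ya^j+[-d,d]$. Evaluate $\mathbf I_j$ at the endpoints $\pm1$ of $\mathbf x_j$, and combine the results with weights $(1\pm\mu_j)/2$. By convexity,

$$\mathbf I_j\supset ya^j\mu_j+y\Delta^j\frac{\sin(2\pi m_j)}{2\pi}+(1-\mu_jm_j)[-d,d].$$

Since $\frac12-\frac1{2\pi}>\frac13$, this contains $ya^j\mu_j+[-d/3,d/3]$. Summing over $j$ and using (5.2) proves the lemma. ∎

Now suppose $N$ disjoint, nonempty *groups* of coordinates are given. For $\sigma\in\{\pm1\}^N$, let $p_\sigma$ equal $\sigma_g$ on group $g$, and $0$ outside the groups. A group is *cut* in a box if one of its coordinates is not full.

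**Lemma 5.2.** *Let $k\le N$. Suppose that, for every $\sigma$, no permitted step removes $p_\sigma$ from a box with fewer than $k$ cut groups. Then every computation ending with all widths less than $2$ has cost at least $2^k$.*

*Proof of Lemma 5.2.* Suppose that $p_\sigma$ never lies in a listed box with at least $k$ cut groups. Then no operation removes it from the union of the list. It therefore lies in a final box, in which all $N$ groups are cut. This is a contradiction.

So the listed boxes with at least $k$ cut groups cover all $2^N$ points $p_\sigma$. A cut group $g$ excludes at least one value of $\sigma_g$, so each such box contains at most $2^{N-k}$ of the points. ∎

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. For all $n$ and $\gamma\ge2$, there is a system (5.1) with margin $\gamma$ and $q=1$ on which every computation ending with all widths less than $2$ has cost at least $2^{cn/\gamma-2}$.*

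*Proof of Theorem 5.3.* Kashin's theorem [9] provides an absolute constant $c_0\in(0,1]$ and, for every $h$, an orthogonal $h\times h$ matrix $U$ such that

$$\|z\|_1+\|Uz\|_1\ge c_0\sqrt h\,\|z\|_2\qquad(z\in\mathbb R^h).$$

The same inequality then holds for $U^{\mathsf T}$. Put

$$\theta=\frac1{2\gamma},\quad \ell=\lceil6\gamma\rceil,\quad h=\Big\lfloor\frac n{2(\ell+1)}\Big\rfloor,\quad N=2h,\quad k=\Big\lfloor\frac{c_0^2h}{36}\Big\rfloor.$$

Then $k\ge cn/\gamma-2$ with $c=c_0^2/504$. If $k=0$ there is nothing to prove. Otherwise, let

$$S=\begin{pmatrix}0&U\\-U^{\mathsf T}&0\end{pmatrix}.$$

Group $g$ consists of the variables $x_{g,0},\dots,x_{g,\ell}$. The equations are

$$x_{g,r}-x_{g,r-1}+\frac\theta{2\pi}\sin(2\pi x_{g,r-1})=0\quad(1\le r\le\ell),\qquad x_{\cdot,\ell}-Sx_{\cdot,0}=0,$$

together with $x_j=0$ for each unused variable.

A null vector of a member of $[A-\gamma\Delta,A+\gamma\Delta]$ satisfies $x_{g,r}=\tau_{g,r}x_{g,r-1}$ with $\tau_{g,r}\in[\frac12,\frac32]$. Thus $x_{g,\ell}$ is a positive multiple of $x_{g,0}$. Since $S$ is skew-symmetric, $\sum_gx_{g,0}x_{g,\ell}=0$, so the vector vanishes. Hence the margin is $\gamma$.

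We next claim that, for any set $I$ of at most $k$ groups and any $\sigma$, there is $u\in\mathbb R^N$ with

$$u_g=(Su)_g=\sigma_g\quad(g\in I),\qquad |u_g|,\ |(Su)_g|\le\tfrac12\quad(g\notin I). \tag{5.3}$$

These conditions ask the subspace $\{(u,Su)\}$ to meet a box. A vector orthogonal to the subspace has the form $\zeta=(Sz,z)$, and satisfies $\|\zeta\|_1\ge c_0\sqrt h\|z\|_2$. Its coordinates belonging to $I$ have total absolute value at most

$$\sqrt{2k}\,\|\zeta\|_2=2\sqrt k\,\|z\|_2\le\|\zeta\|_1/3.$$

This is at most half the total absolute value of its other coordinates. So $\zeta$, as a linear functional, vanishes somewhere on the box. No such vector strictly separates the box from the subspace, and (5.3) follows.

Consider a step on a box that contains $p_\sigma$ and has fewer than $k$ cut groups. Let $I$ consist of the cut groups and the group, if any, of the coordinate being solved for. Let $J$ consist of the coordinates of all other groups. Set $\mu=p_\sigma$ outside $J$. On each group $g\notin I$, let $\mu$ interpolate linearly from $u_g$ to $(Su)_g$.

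The only nonzero entries of $A\mu$ are then the increments along these groups, of size at most $1/\ell\le\theta/3$. Thus $|A\mu|\le\frac13\sum_{j\in J}\Delta^j$, and (5.2) holds for every $y$. Lemmas 5.1 and 5.2 finish the proof. ∎

*Remark:* The factor $\log\kappa$ in Theorem 4.5 is $O(n)$ for this example. Indeed, every member of the inflated matrix has rows of Euclidean norm at most $2$. Its determinant is $\pm\det(G-S)$, where $G=\operatorname{diag}(\prod_r\tau_{g,r})$, and $\det(G-S)\ge\det G\ge2^{-n}$. Cramer's rule gives the claim.

The next example shows that Theorem 4.5 fails if the rows are restricted to the traditional ones.

**Theorem 5.4.** *Let $n\ge2^{16}$ be a power of two. In (5.1), take $A=H$, a Hadamard matrix with entries $\pm1$, and $\Delta=9I$. The margin is $\sqrt n/10$, and the following hold for $0<\varepsilon\le1$.*

*(i) If every row used is a coordinate vector or a row of the inverse of a member of $\mathbf A$, then reaching width $\varepsilon$ costs at least $2^{n/8}$.*

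*(ii) With Algorithm 4.1, width $\varepsilon$ is reached at cost $n^{O(1)}\log(2/\varepsilon)$.*

*Proof of Theorem 5.4.* All singular values of $H$ equal $\sqrt n$, which gives the margin. The members of $\mathbf A$ are the matrices $H+E$ with $E$ diagonal and $|E_{jj}|\le9$.

For (i), use single coordinates as groups, and take $k=n/8$. In a box with fewer than $k$ cut groups, let $J$ consist of the full coordinates other than $i$, so that $|J|\ge7n/8$. If $y$ is a coordinate vector, we can choose $\mu$ on $J$ so that $yH\mu=0$.

Now let $y$ be row $r$ of $(H+E)^{-1}$. Let $y_0$ be row $r$ of $H^{-1}$, whose entries are $\pm1/n$. From $y-y_0=-yEH^{-1}$ we obtain

$$\|y-y_0\|_1\le\frac9{\sqrt n-9}<\frac1{24}.$$

Take $\mu=0$ on $J$. Then

$$|yH\mu|=|\mu_r-yE\mu|\le1+9\big(\tfrac18+\tfrac1{24}\big)=3\big(\tfrac78-\tfrac1{24}\big)\le3\sum_{j\in J}|y_j|.$$

This is (5.2), so Lemmas 5.1 and 5.2 give (i).

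For (ii), take $W=I$ and $V=81I$. Property (a) is immediate, and (b) holds with $D=81$. The matrix $H^{-1}E$ has trace at least $-9$, squared Frobenius norm at most $81$, and spectral norm less than $1/2$. Since $\log|1+z|\ge\operatorname{Re}z-|z|^2$ for $|z|\le1/2$, property (c) holds with $D=90$. Also $\chi=1$ and $\kappa=O(n)$, so Lemma 4.4 gives (ii). ∎

## 6. *Verification of Regularity by Arbitrary Methods.*

We now allow any algorithm, and consider the basic question about (1.2): whether its solution set is bounded for every value of $F(m)$. This holds exactly when $\mathbf A$ is regular. A *$\gamma$-verifier* is a deterministic algorithm that takes a rational interval matrix, accepts only regular matrices, and accepts every matrix with margin $\gamma$. Rump's theorem gives a polynomial-time $6n$-verifier.

**Theorem 6.1.** *For rational $\gamma$ with $2\le\gamma\le n$, there is a $\gamma$-verifier whose running time is $2^{O((n/\gamma)\log^2n)}$ times a polynomial in the encoding length of $A,\Delta,\gamma$. No sparsity is assumed.*

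*Proof of Theorem 6.1.* Reject if $A$ is singular. Otherwise accept exactly when both of the following tests are passed.

*First test.* Let $D_t=\operatorname{diag}(\Delta_t)$. Let $Z=(Z_1,\dots,Z_n)$ range over tuples of positive semidefinite matrices with unit diagonal. For $K=\gamma/2^j$, $0\le j\le\lceil\log_2n\rceil$, define

$$\Phi_K(\xi,Z)=\log\det\Big(\sum_te^{\xi_t}\big(a_ta_t^{\mathsf T}+K^2D_tZ_tD_t\big)\Big)-\sum_t\xi_t-\log(\det A)^2.$$

This is concave in $Z$, and it is convex in $\xi$ by the Cauchy-Binet formula. Put

$$v_K=\min_{\|\xi\|_\infty\le L}\ \max_Z\ \Phi_K(\xi,Z),$$

where $L$ is a polynomial in the input length, specified below. The ellipsoid method [4, Chapter 4], applied to the inner and then to the outer convex problem, estimates $v_K$ to within $1$ in polynomial time. The test is passed if every estimate is at most $3nK/\gamma+1$.

Suppose the margin is $\gamma$, and fix $Z$. Let $\sigma_t$ be the sign vector of a centered Gaussian vector with covariance $Z_t$. As in [13],

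$$\mathbb E\,\sigma_t\sigma_t^{\mathsf T}=\tfrac2\pi\arcsin Z_t\succeq\tfrac2\pi Z_t,$$

with the arcsine taken entrywise. Let $r_t=D_t\sigma_t+\delta\sigma_t'$, where $\sigma_t'$ is an independent uniform sign vector. Apply Lemma 2.2 and Theorem 3.2 with parameter $K\sqrt{\pi/2}$. Since $\sqrt{2\pi}<3$, we obtain weights with $\sum_tw_t=1$ such that

$$\det(P+C)\le e^{3nK/\gamma}\det P,\qquad P=\sum_tw_ta_ta_t^{\mathsf T},\quad C=\tfrac\pi2K^2\sum_tw_tC_t.$$

In particular, $\Phi_K(\log w,Z)\le3nK/\gamma$.

We also have $K^2\delta^2I\preceq C\preceq e^{3n}P$. Evaluating these forms at the $t$-th column of $A^{-1}$ gives

$$w_t\ge e^{-3n}K^2\delta^2\|A^{-1}e_t\|_2^2.$$

The least absolute determinant over the inflated matrix occurs at a vertex, so Cramer's rule bounds $\log(1/\delta)$ by a polynomial in the input length. We can therefore fix a polynomial $L$ in advance with $\|\log w\|_\infty\le L$. The minimax theorem gives $v_K\le3nK/\gamma$, and the test is passed.

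Conversely, suppose the test is passed, with no assumption on the margin. Since $K>\gamma/(2n)$, we have $v_K\le7nK/\gamma$. Let $|E|\le\Delta$. Its $t$-th row is $D_t\tau$ for some $|\tau|\le1$, and

$$\tau\tau^{\mathsf T}\preceq Z_t:=\tau\tau^{\mathsf T}+\operatorname{diag}(1-\tau_j^2).$$

Let $\xi$ attain $v_K$, and put $W=\operatorname{diag}(e^{\xi_t})$ and $M=W^{1/2}EA^{-1}W^{-1/2}$. Let $\lambda_i$ be the eigenvalues of $EA^{-1}$. Weyl's inequality between eigenvalues and singular values gives

$$\sum_i\log(1+K^2|\lambda_i|^2)\le\log\det(I+K^2M^{\mathsf T}M)\le7nK/\gamma.$$

So at most $11nK/\gamma$ eigenvalues have modulus at least $1/K$. The smallest $K$ also shows that every eigenvalue is $O(n/\gamma)$. Those of modulus below $1/\gamma$ contribute at most $n/\gamma$ in total. Summing over the dyadic ranges gives

$$\sum_i|\lambda_i|\le\Lambda:=c_1(n/\gamma)\log n \tag{6.1}$$

for all $|E|\le\Delta$, with an absolute constant $c_1$.

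*Second test.* Let $k=\lceil3\Lambda+5n/\gamma\rceil$. For every $T$ with $|T|\le k$, check that $[A-\gamma\Delta_T,A+\gamma\Delta_T]$ is regular. Matrices with margin $\gamma$ pass.

By the Oettli-Prager criterion, the check fails exactly when some nonzero $u$ supported on $T$ satisfies $|u|\le\gamma\Delta|A^{-1}u|$. The coordinates of $u$ and of $A^{-1}u$ define at most $2n$ hyperplanes in $\mathbb R^T$. These divide it into $n^{O(k)}$ cones, which can be enumerated by adding one hyperplane at a time. On each closed cone, the condition with $\|u\|_1=1$ is a linear program. The second test therefore takes time $n^{O(k)}$ times a polynomial.

*Soundness.* Suppose both tests are passed, and let $|E|\le\Delta$. In (2.3), all terms with $|T|\le k$ are positive, and $T=\emptyset$ contributes at least $e^{-2n/\gamma}$.

Let $\psi_j=\sum_{|S|=j}c_S(E)$. This is the $j$-th elementary symmetric function of the $\lambda_i$, so $|\psi_j|\le\Lambda^j/j!$ by (6.1). Since $\psi(\gamma E_T)=\sum_{S\subset T}\gamma^{|S|}c_S(E)$, the terms of (2.3) with $|T|>k$ sum to

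$$\sum_j\psi_j\,\Pr\big[\,j+\operatorname{Bin}(n-j,1/\gamma)>k\,\big].$$

By Markov's inequality, the probability is at most $2^{j-k}(1+1/\gamma)^n$. The sum thus has absolute value at most

$$2^{-k}e^{2\Lambda+n/\gamma}<e^{-2n/\gamma}.$$

Hence $\psi(E)>0$ for all $|E|\le\Delta$, and $\mathbf A$ is regular. ∎

For the converse, we use the NP-hardness of the maximum cut problem. Under the Exponential Time Hypothesis, that problem has no $2^{o(N)}$ algorithm on graphs with $N$ vertices. This follows from [8] and the standard linear-size reduction.

**Theorem 6.2.** *Fix a rational $a$ with $0<a<1$, and let $\gamma=\lceil n^a\rceil$. Even for matrices with $q=1$, there is no polynomial-time $\gamma$-verifier unless $\mathrm P=\mathrm{NP}$. Under the Exponential Time Hypothesis, none runs in time $2^{o(n/(\gamma\log n))}$ times a polynomial in the input length.*

*Proof of Theorem 6.2.* Let $\mathcal L$ be the Laplacian of a graph with $N$ vertices. Since it is positive semidefinite, the maximum of $y^{\mathsf T}\mathcal Lz$ over $y,z\in[-1,1]^N$ is four times the maximum cut. Given a multiple $c$ of $4$ with $4\le c\le2N^2$, we must decide whether this maximum is at least $c$ or at most $c-4$.

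Put $\theta=1/(2\gamma)$ and $\ell=\lceil4\gamma\log2c\rceil$. A *multiplier* with input $f$, a linear form in other variables, has variables $v_0,\dots,v_\ell$ and equations

$$v_0+v_\ell=f,\qquad v_r=[1-\theta,1+\theta]\,v_{r-1}\quad(1\le r\le\ell).$$

Its output is $v_\ell-v_0$. If $G$ is the product of the chosen coefficients, the output equals $f\cdot(G-1)/(G+1)$. Since $G$ can take every value in $[1/(2c),2c]$, the factor $(G-1)/(G+1)$ can take every value of modulus at most $1-1/c$. When the radii are multiplied by $\gamma$, $G$ stays positive and the factor stays in $(-1,1)$.

Introduce a variable $p$ and $N$ multipliers with input $p$. Their outputs form a vector $zp$. Feed the entries of $\mathcal Lzp$ to $N$ more multipliers, with factors $y_i$, and require the sum of their outputs to equal $(c-2)p$. This is a square homogeneous interval system of order $2N(\ell+1)+1$, with $q=1$. A member of it, or of its inflation by $\gamma$, is singular exactly when $y^{\mathsf T}\mathcal Lz=c-2$.

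If the maximum is at most $c-4$, the matrix has margin $\gamma$. If it is at least $c$, then the original radii allow both the value $0$ and a value at least $(1-1/c)^2c\ge c-2$. By continuity, some member is singular. A $\gamma$-verifier therefore decides the question.

Finally, take the least $n$ with $n\ge2N(\ell+1)+1$ for $\gamma=\lceil n^a\rceil$, and pad with an identity block. Then $n$ is polynomial in $N$, and $n/(\gamma\log n)=O(N)$. ∎

## 7. *Summary, Conclusions, and Future Work*

When each row of the Jacobian has a bounded number of nonconstant entries, the worst-case cost of generalized bisection with merging is governed by $n/\gamma$. Linear programming rows attain this exponent up to a logarithmic factor, and no other rows can improve on it by more. Inverse preconditioners can be exponentially worse, which gives a theoretical counterpart to the savings observed in [11]. For $\gamma=\lceil n^a\rceil$ with $0<a<1$, and under the Exponential Time Hypothesis, the same ratio governs verification of regularity by any deterministic method.

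Three questions remain open. The first is whether the factor $\sqrt q$ in Theorem 4.5 can be removed, as it is in Theorem 6.1. The second is whether the upper bound holds without merging. The third is the size of the remaining logarithmic factors.

The constants in Section 4 are large, and we have not tested Algorithm 4.1 numerically. Its two ingredients, choosing the box shape from (3.1) and splitting around a minimum-norm point of the linear relaxation, could be tried separately in existing codes.
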